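\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Every Equivariant Learning Rule Is the Inductive Bias\\ of a Wide Neural Network with a Modified Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioning the residual of a neural network amounts to modifying its loss. In the kernel regime this changes the speed of training and leaves the learned function unchanged. We determine what a modified loss can do at finite width. We multiply the square loss by a smooth positive function of the direction of the residual. Such a loss does not depend on time, on the training set or on the initial weights, and gradient descent on it is a preconditioned gradient descent. We prove that with a suitable loss of this form, a wide fully connected tanh network of any depth, trained from its usual random initialization on a random training set, reproduces any prescribed interpolating learning rule with arbitrary accuracy and confidence. The only requirement on the rule is equivariance under orthogonal maps of the inputs and shifts of the labels, and this requirement is necessary. The proof builds a loss landscape that identifies the unknown weights and data from the way the tangent kernel deflects the residual, and then leads the network to the desired solution.
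\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and its inductive bias is the rule by which training selects one of them. For very wide networks this rule is regression with the Neural Tangent Kernel (NTK) \citep{jacot,lee}, whose spectrum determines which functions are learned quickly.

\citet{geifman} proposed to control this bias by multiplying the residual vector $r$ by a positive definite matrix $S$ before backpropagation. Equivalently, one trains on the loss $\frac12r^TSr$. They showed that the convergence rates of the individual eigendirections can then be set almost at will. They also showed that, as the width grows, the function obtained at the end of training does not depend on $S$. For linear models the same holds for essentially every regression loss \citep{gunasekar}. These results suggest that the loss governs the route, while the architecture and the initialization govern the destination. We therefore ask:
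\begin{center}
\emph{Which learning rules can a standard network be made to follow by changing only its loss?}
\end{center}

There is one evident restriction. Gradient descent commutes with orthogonal transformations of the inputs \citep{ng}, and for a loss of the residual it commutes with shifts of the labels. One would expect many more restrictions. The loss is fixed before the data and the weights are drawn. It has no clock or memory, and it never sees the inputs. It acts through only $n$ numbers, whereas the network may have arbitrarily many random parameters.

We show that there is no further restriction. Our contributions are the following.
\begin{enumerate}
\item We prove that every equivariant interpolating learning rule is implemented by gradient descent on a fixed loss, for tanh networks of any depth. Rules that do not interpolate are implemented in $L^2$ (Section~\ref{sec:main}).
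\item We prove the corresponding statement for the weights, at every width $m\ge2n$ (Theorem~\ref{thm:weights}).
\item We show that the dynamics of the direction of the residual determine all weights and all training data, up to symmetry (Section~\ref{sec:identify}).
\item We show that a static potential can take such measurements, store their results and act on them (Section~\ref{sec:build}).
\end{enumerate}
These are existence results. The losses are in general nonconvex, they couple the training examples, and we do not bound their complexity or the training time.

\section{Preliminaries and Background}\label{sec:prelim}

We consider networks with inputs in $\R^d$ and $L\ge1$ hidden layers of width $m$:
\[
g^{(0)}=x,\qquad h^{(l)}=\alpha_lW^{(l)}g^{(l-1)}+b^{(l)},\qquad g^{(l)}=\tanh h^{(l)},\qquad f(x,w)=h^{(L+1)}\in\R .
\]
The multipliers $\alpha_l>0$ are arbitrary, so the standard and NTK parametrizations are both included. All weights and biases $w\in\R^p$ are trained. We write $a=W^{(L+1)}$ and $b=b^{(L+1)}$. A dataset is $D=(x_i,y_i)_{i\le n}$, and a \emph{state} is a pair $\sigma=(D,w)$. Throughout,
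\[
d\ge2,\qquad n\ge d+2,\qquad m\ge2n .
\]
The residual is $r=(f(x_i,w)-y_i)_{i\le n}$, its Jacobian in $w$ is $J\in\R^{n\times p}$, and the empirical NTK matrix is $K=JJ^T$. A \emph{regular interpolant} is a point $w$ with $r=0$ and $K\succ0$. Gradients of functions of a state are taken in $w$.

Let $\cG$ be the group of transformations of states generated by
\begin{itemize}
\item $x_i\mapsto Rx_i$ and $W^{(1)}\mapsto W^{(1)}R^T$, for $R\in O(d)$;
\item $y_i\mapsto y_i+\beta$ and $b\mapsto b+\beta$, for $\beta\in\R$;
\item permutations and sign changes of hidden neurons.
\end{itemize}
These maps preserve $r$ and act on $w$ by isometries. They therefore commute with gradient descent on every function of $r$.

Fix a closed ball $\B\subset\R^d$ centered at the origin. A \emph{learning rule} is a Borel map $D\mapsto A_D\in C(\B)$, defined on datasets with distinct inputs in $\B$. It \emph{interpolates} if $A_D(x_i)=y_i$ for all $i$. It is \emph{equivariant} if
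\begin{equation}\label{eq:equiv}
A_{(Rx_i,\,y_i+\beta)_i}(Rx)=A_{(x_i,y_i)_i}(x)+\beta\qquad(R\in O(d),\ \beta\in\R).
\end{equation}

\section{Direction-Weighted Losses}\label{sec:main}

\begin{definition}\textbf{Direction-weighted loss.}
For a smooth function $s:\mathbb S^{n-1}\to(0,\infty)$, let
\[
\ell_s(r)=\tfrac12|r|^2s(\omega),\qquad \omega=r/|r|,\qquad \ell_s(0)=0 .
\]
\end{definition}

The loss of \citet{geifman} is the case $s(\omega)=\omega^TS\omega$. Every $\ell_s$ has a Lipschitz gradient and increases along rays, so its only critical point is $r=0$. Put $u=\nabla\ell_s(\omega)$, for which $\ip u\omega=s(\omega)$, and
\[
S(\omega)=\frac{uu^T+|u|^2(I-\omega\omega^T)}{s(\omega)}\succ0 .
\]
Then $\nabla\ell_s(r)=S(\omega)r$. Gradient flow and gradient descent on $\ell_s$ are thus the preconditioned methods
\begin{equation}\label{eq:pgd}
\dot w=-J^TS(\omega)r,\qquad\qquad w_{t+1}=w_t-\eta J_t^TS(\omega_t)r_t .
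\end{equation}
Below, a statement about \emph{training} applies both to the flow and to the iteration with any sufficiently small fixed $\eta$.

\begin{theorem}\label{thm:rules}
Fix $L$ and a distribution of datasets with a density on $(\B\times\R)^n$. Let $w_0$ be standard Gaussian and independent of $D$.
\begin{enumerate}
\item Let $A$ be an equivariant interpolating rule, and let $\epsilon,\delta>0$. For every sufficiently large $m$ there is a deterministic function $s$ such that, with probability at least $1-\delta$ over $(D,w_0)$, training on $\ell_s$ converges to an interpolant $w_\infty$ with
\[
\sup_{x\in\B}|f(x,w_\infty)-A_D(x)|<\epsilon .
\]
\item Suppose that the density is positive. If a rule $A$ admits such an approximation for all $\epsilon,\delta>0$, then for each $(R,\beta)$ it satisfies \eqref{eq:equiv} for almost every dataset.
\end{enumerate}
\end{theorem}

The assumption on the data holds, for example, when the inputs have a density and the labels are the values of a random target function plus Gaussian noise. The function $s$ depends on the architecture, the distribution, the rule and the tolerances. It does not depend on the sample that is drawn.

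\begin{corollary}\label{cor:L2}
Let $A$ be any equivariant rule and $\pi$ a probability measure on $\B$ without atoms. Then part 1 holds with the norm of $L^2(\pi)$ in place of the supremum.
\end{corollary}

For instance, the trained network can reproduce kernel ridge regression on centered labels with any continuous $O(d)$-invariant kernel. This covers continuous Modified Spectrum Kernels of such kernels, taken with respect to an invariant measure. The network can equally reproduce Nadaraya--Watson smoothing, or a procedure that selects among invariant kernels by cross-validation.

Theorem~\ref{thm:rules} follows from a statement about weights. For a set $\cU$ of states, write $\cU_D=\{w:(D,w)\in\cU\}$.

\begin{theorem}\label{thm:weights}
Fix $L\ge1$ and $m\ge2n$, and let $\sigma_0=(D,w_0)$ have any absolutely continuous law. Let $\cU$ be a $\cG$-invariant Borel set of states whose slices $\cU_D$ are open. Let $E$ be the event that $\cU_D$ contains a regular interpolant. For every $\delta>0$ there is a function $s$ such that training on $\ell_s$ converges to a regular interpolant in $\cU_D$ with probability at least $\Pr(E)-\delta$.
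\end{theorem}

We outline the proof in the next section. The complete arguments are in Appendices~\ref{app:alg}--\ref{app:main}.

\section{Provable Control by a Fixed Loss}

We take $s=e^{2\Lambda\psi}$ with $\Lambda$ large. Up to a change of time, training first follows the gradient flow of $\psi(\omega)$. Once $\omega$ has settled in a local minimum of $\psi$, the residual shrinks to zero. If the residual is already small, this second phase hardly moves the weights. The task is therefore to design the potential $\psi$.

Choose a pole on $\mathbb S^{n-1}$ and let $F\in\R^{n-1}$ be the stereographic coordinate of $\omega$. Let $\cW$ be the open set of states at which $K\succ0$ and $r$ is not on the closed ray through the pole. On $\cW$ define
\[
G=(\partial_wF)(\partial_wF)^T,\qquad \widehat G=G/\operatorname{tr}G,\qquad H=(\partial_wF)^TG^{-1}.
\]
For $v\in\R^{n-1}$, the vector field $Hv$ moves $F$ with velocity $v$ by the smallest possible change of the weights. We write $e^{Hv}$ for its time-one flow and $H_1,\dots,H_{n-1}$ for the columns of $H$. These columns span $\{J^Tu:u\perp r\}$.

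\subsection{Reaching a Target from a Known State}

\begin{proposition}\label{prop:reach}
For almost every dataset $D$ there is an open set $\Omega_D\subset\cW_D$ of full measure in $\R^p$, any two points of which are joined by a finite concatenation of flows of the fields $\pm H_k$.
\end{proposition}

Thus a suitable polygonal path of $F$ takes the weights to almost any target. The path depends on $w_0$ and $D$, which the loss does not know.

\subsection{Identifying an Unknown State}\label{sec:identify}

At a state with $K\succ0$ and all $r_i\ne0$, put
\[
\varphi_{ij}=r_i/r_j,\qquad Y_{ij}=\nabla\varphi_{ij}/|\nabla\varphi_{ij}|^2\qquad(i\ne j).
\]
The \emph{signature} of the state consists of the signs of the $r_i$, the values $\varphi_{ij}$, and all iterated derivatives of the $\varphi_{ij}$ along the fields $Y_{kl}$. It is $\cG$-invariant.

\begin{proposition}\label{prop:identify}
There is a Borel set of states of full measure on which two states have the same signature only if they lie in the same $\cG$-orbit.
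\end{proposition}

Both propositions rest on a transcendence theorem of \citet{ax}. It implies that the neurons of a network at different moments of training are algebraically independent functions of the input. As a consequence, a few generic inputs observed over time detect every perturbation of the weights, however large $p$ is.

\subsection{Building the Landscape}\label{sec:build}

A \emph{bowl} with center $c$ is a smooth convex function $V:\R^{n-1}\to\R$ with $V(c)=0$ and $V(z)\ge|z-c|^2$. A \emph{landscape} is a function $\psi\in C_c^\infty(\R^{n-1})$ together with a finite set of \emph{sinks}. Near each sink, $\psi$ equals a constant plus a bowl centered there. If the flow $\dot w=-\nabla(\psi\circ F)$ from $\sigma_0$ stays in $\cW$ and converges to a state $\bar\sigma\in\cW$ for which $F(\bar\sigma)$ is a sink, we call $\bar\sigma$ the \emph{outcome}. The identity of this sink will serve as memory.

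\begin{definition}\label{def:attain}
Let $Z\in\cW$ and $\Theta\in\R^k$ be measurable functions of $\sigma_0$, defined on some event. The pair $(Z,\Theta)$ is \emph{attainable} if for every $\epsilon>0$ there are a landscape and a map $\theta$ from its sinks to $\R^k$ with the following property. On that event, outside a set of probability $\epsilon$, the outcome exists and
\[
|\bar\sigma-Z|<\epsilon,\qquad|\theta(F(\bar\sigma))-\Theta|<\epsilon .
\]
\end{definition}

\begin{proposition}\label{prop:ops}
Let $\sigma_0$ have an absolutely continuous law.
\begin{enumerate}
\item \emph{Capture.} The pair $(\sigma_0,0)$ is attainable.
\item \emph{Move.} If $(Z,\Theta)$ is attainable and $v$ is a Borel function of $\Theta$, then $(e^{Hv}Z,\Theta)$ is attainable on the event where this flow exists.
\item \emph{Measure.} If $(Z,\Theta)$ is attainable, then so is $(Z,(\Theta,F(Z),\widehat G(Z)))$.
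\end{enumerate}
\end{proposition}

To move, we dig a narrow valley from an existing sink. Since $n-1\ge3$, almost no trajectory meets a given segment, so the valley hardly disturbs what was built before. To measure, we let the valley open into a round bowl. There the trajectory bends in a way that depends on $\widehat G$, and a smaller bowl off the center catches the trajectories that bend toward it.

By moving, measuring and moving back, the landscape records derivatives of $\widehat G$ and hence any finite part of the signature. By Proposition~\ref{prop:identify}, this eventually identifies the state well enough to select a path from Proposition~\ref{prop:reach}. Further valleys then follow that path.

\subsection{Relation to the Kernel Regime}

The order of limits reconciles Theorem~\ref{thm:rules} with the consistency result of \citet{geifman}. The radial derivative of $\sqrt{2\ell_s}$ is $\sqrt s$. Hence, as long as $K\succeq\mu I$, the flow \eqref{eq:pgd} has length at most
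\begin{equation}\label{eq:short}
|r_0|\sqrt{\frac{\max s}{\mu\min s}} .
\end{equation}
If $s$ is fixed and $m\to\infty$ in the NTK parametrization, training therefore stays in a bounded ball, where the network is asymptotically linear \citep{lee}. In Theorem~\ref{thm:rules} the width is chosen first and the loss second.

\section{Related Works}

Preconditioning has mainly been studied as a way to overcome spectral bias \citep{geifman,jiang}. For linear models, a preconditioner in parameter space changes the selected interpolant \citep{amari}, while the choice of regression loss does not \citep{gunasekar}. \citet{li} extended independence from the loss to commuting parametrizations. They also described the points reachable with time-dependent losses as orbits of gradient fields.

\citet{marcotte} used the Lie algebra of these fields to count conservation laws, and a classification of such laws appears in \citet{beyond}. Local reachability by reweighting a fixed sample is proved under rank hypotheses in \citet{lost}. Proposition~\ref{prop:reach} belongs to this line of work. A reachability statement lets the control vary in time and depend on the initial weights and the data. Our main theorems remove all three of these dependences.

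Several results show that gradient methods can simulate general learning algorithms \citep{finn,abbesandon,abbe}. They construct a special network and initialization, and some of them give polynomial bounds, which we do not. For standard networks, equivariance has been used to prove limitations \citep{ng,lizhang,abbeboix}. Theorem~\ref{thm:rules} is a converse to that principle when the loss is free. To our knowledge, it is the first universality theorem for the training of a standard, randomly initialized network on a fixed loss.

Our proofs use several existing ideas. Iterated Lie derivatives and the local matching of indistinguishable systems come from nonlinear observability theory \citep{hermann}. Narrow valleys are a familiar device from singular perturbation theory. The recovery of tanh networks from their input-output maps is due to \citet{sussmann}, \citet{fefferman} and \citet{vlacic}, and \citet{grohs} proved linear independence of their parameter derivatives. We derive the variants that we need. \citet{bruna} recently applied Ax's theorem to singular hypersurfaces in a control problem for attention networks.

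\section{Conclusion}

We characterized the learning rules that a wide tanh network can be made to follow by weighting the square loss according to the direction of the residual. Apart from fitting the data, only equivariance constrains them. An account of the inductive bias of these networks that goes beyond symmetry must therefore use quantitative or structural properties of the loss. It remains open which rules admit a simple loss or a short training time, what convex losses can achieve, and whether the result extends to ReLU networks.

\appendix

\section{Independence of Neurons}\label{app:alg}

We use two published results.
\begin{itemize}
\item \citet{ax}: if analytic functions $h_1,\dots,h_N$ on a connected open subset of $\R^d$ are $\Q$-linearly independent modulo constants, then
$\operatorname{trdeg}_\C\C(h_1,\dots,h_N,e^{h_1},\dots,e^{h_N})\ge N+\operatorname{rank}(\partial h/\partial x)$.
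\item \citet{sussmann}: if $h_1,\dots,h_N$ are nonconstant real affine functions, distinct up to sign, then $1,\tanh h_1,\dots,\tanh h_N$ are linearly independent.
\end{itemize}
Fix an open box in $\R^d$. Let $\cH$ be the smallest real vector space of functions on it that contains the rational functions regular there and is closed under $h\mapsto\tanh h$.

\begin{lemma}\label{lem:ax}
Let $h_1,\dots,h_N\in\cH$.
\begin{enumerate}
\item If they are $\Q$-independent modulo constants, then the $e^{h_j}$ are algebraically independent over $\C(x)$. Hence so are the $\tanh h_j$.
\item If they are nonconstant and distinct up to sign, then $1$ and the $\tanh h_j$ are linearly independent over $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the $\Q$-span of the $h_j$, of all arguments of $\tanh$ used to construct them, and of the $d$ coordinate functions. Extend the given list to a basis $h_1,\dots,h_{N'}$ of this span modulo constants. Its Jacobian has rank $d$, and each basis element is algebraic over $\C(x,e^{h_1},\dots,e^{h_{N'}})$. By Ax's theorem this field has transcendence degree at least $N'+d$. This proves (1).

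For (2), write each $h_j$ as a constant plus an integer combination of functions $k_1,k_2,\ldots\in\cH$ that are $\Q$-independent modulo constants. A linear relation is a rational identity in the $e^{k_i}$. By (1) it persists when the $k_i$ are replaced by independent real variables. Sussmann's result shows that it is trivial.
\end{proof}

Call $w$ \emph{free} if the rows of each of $W^{(1)},\dots,W^{(L)}$ are $\Q$-independent and none of $W^{(2)},\dots,W^{(L+1)}$ has a zero column. The points that are not free lie in the hyperplanes $\{a_j=0\}$ and in countably many subspaces of codimension at least two. Several free points are \emph{jointly free} if all their first-layer rows together are $\Q$-independent.

Let $\mathbb F_w$ be the field generated over $\C(x)$ by the neuron outputs $g^{(l)}_j(\cdot,w)$. Let $\nabla'f$ denote $\nabla f$ with the entries belonging to $W^{(1)}$ deleted. The deleted entries are determined by the others:
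\begin{equation}\label{eq:first}
\partial f/\partial W^{(1)}_{j,:}=\alpha_1x^T\,\partial f/\partial b_j^{(1)} .
\end{equation}

\begin{lemma}\label{lem:free}
The neuron outputs of jointly free networks are, all together, algebraically independent over $\C(x)$. If $w$ is free, the entries of $\nabla'f(\cdot,w)$ lie in $\mathbb F_w$ and are linearly independent over $\C(x)$, and the entries of $\nabla f(\cdot,w)$ are linearly independent over $\R$.
\end{lemma}
\begin{proof}
We show by induction that the preactivations in layers $1,\dots,l$ of all the networks are $\Q$-independent modulo constants. For $l=1$ this is the hypothesis. Suppose it holds for $l$, and that a rational combination of preactivations up to layer $l+1$ is constant. By Lemma~\ref{lem:ax}(1), the coefficient of each output of layer $l$ vanishes. This gives a rational relation among the rows of $W^{(l+1)}$ in each network. So layer $l+1$ does not occur, and the combination is trivial. Lemma~\ref{lem:ax}(1) now gives the first claim.

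Next take a parameter direction with entries in $\C(x)$ and $\delta W^{(1)}=0$, along which $\delta f=0$. We have
\[
\delta h_k^{(l+1)}=\delta b_k^{(l+1)}+\alpha_{l+1}\sum_j\Big[\delta W^{(l+1)}_{kj}g^{(l)}_j+W^{(l+1)}_{kj}\big(1-(g_j^{(l)})^2\big)\delta h^{(l)}_j\Big],
\]
and $\delta h_j^{(l)}$ involves only outputs of layers below $l$. Suppose the left side vanishes for all $k$. Comparing coefficients in the variables $g_j^{(l)}$, and using that no column vanishes, gives $\delta h^{(l)}=0$, $\delta W^{(l+1)}=0$ and $\delta b^{(l+1)}=0$. Descending from $l=L$, we finally obtain $\delta b^{(1)}=\delta h^{(1)}=0$. The last claim follows from \eqref{eq:first}.
\end{proof}

\begin{lemma}\label{lem:key}
Let $w(t)$ be an analytic curve on an interval around $0$, such that $w(0)$ is free and the rows of $\dot W^{(1)}(0)$ are $\Q$-independent. Let $\mathcal F$ be a finite-dimensional space of analytic functions of $t$. For almost every $x$ the following holds. If a parameter direction $q(t)$ has entries in $\mathcal F$ and $\ip{q(t)}{\nabla f(x,w(t))}\equiv0$, then $q$ vanishes in layers $2,\dots,L+1$, and its first-layer part satisfies $\alpha_1q_Wx+q_b=0$.
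\end{lemma}
\begin{proof}
Let $q_1,\dots,q_N$ be a basis of the space of vectors that have entries in $\mathcal F$ and the same length as $\nabla'f$. By \eqref{eq:first}, it suffices to find times $t_1,\dots,t_N$ for which the analytic function
\[
\Delta(x)=\det\big[\ip{q_i(t_j)}{\nabla'f(x,w(t_j))}\big]_{ij}
=\sum_{k_1,\dots,k_N}\det\big[q_{i,k_j}(t_j)\big]_{ij}\prod_{j=1}^N\nabla'_{k_j}f(x,w(t_j))
\]
is not identically zero. The evaluations $q\mapsto q_k(t)$ span the dual of the space. Hence some determinant on the right is nonzero on an open set of times.

For almost all times the points $w(t_j)$ are jointly free. Indeed, $w(t)$ is free for all but countably many $t$. A rational relation among the first-layer rows that holds on a set of times of positive measure holds identically, and differentiating it in each $t_j$ at $0$ shows that it is trivial. At jointly free points, the factors belonging to different $j$ involve disjoint sets of algebraically independent variables. By Lemma~\ref{lem:free} the products on the right are linearly independent, so $\Delta\not\equiv0$.
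\end{proof}

\section{Reachability and Identification}\label{app:control}

Call a set \emph{thin} if it is covered by countably many submanifolds of codimension at least two. The complement of a closed thin subset of $\R^p$ is connected. The zero set of a nonzero analytic function is covered by countably many connected analytic hypersurfaces, because at each zero some partial derivative vanishes and has nonzero gradient. The sets that we define by quantifiers are obtained from projections of Borel sets by countable Boolean operations, so they are measurable.

A family of vector fields is \emph{bracket generating} at $w$ if the fields and their iterated brackets span $\R^p$ there. This depends only on the distribution that they span near $w$, provided that distribution has constant rank. We use two standard facts \citep[Chapters 5 and 8]{agrachev}.
\begin{itemize}
\item (Chow--Rashevskii.) If the family is bracket generating on a connected open set, any two points of this set are joined by a concatenation of its flows.
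\item (Krener.) If a finite family is bracket generating at $w$, there is a composition $\Psi_t$ of $p$ of its flows such that $t\mapsto\Psi_t(w)$ is a local diffeomorphism at some arbitrarily small $t\in\R^p$.
\end{itemize}
The families $\{H_k\}$, $\{Y_{ij}\}$ and $\{r_j\nabla r_i-r_i\nabla r_j\}$ span the same distribution wherever all are defined.

Let $Y$ be an analytic field with integral curve $w(t)$, and let $q(t)$ solve $\dot q=-(\partial Y)^Tq$. Then $\frac d{dt}\ip q{Y'}=\ip q{[Y,Y']}$ for every field $Y'$. Hence, if $q(0)$ annihilates a Lie algebra of analytic fields containing $Y$, so does $q(t)$.

\begin{lemma}\label{lem:thin}
If the inputs are distinct, the complement of $\cW_D$ is thin.
\end{lemma}
\begin{proof}
Let $P(v,u)$ be analytic, with $P(v,\cdot)\not\equiv0$ for all $v$ outside a thin set. Then $\{P(v,u_1)=P(v,u_2)=0\}$ is thin. Indeed, at a point with such a $v$, for each $i=1,2$ some $u_i$-derivative of $P(v,u_i)$ vanishes and has nonzero $u_i$-gradient.

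Apply this layer by layer, with $v$ the parameters of the earlier layers. First let $P$ be the difference of the preactivations of one neuron at two inputs. We find that, off a thin set, the inputs have distinct representations in every layer. Then let $P$ be the determinant of the outputs of $n$ neurons of layer $L$ on the $n$ inputs. It is not identically zero, because tanh units span all functions on a finite set. As $m\ge2n$, the columns of $J$ belonging to $a$ have rank $n$ off a thin set. Where $J$ has rank $n$, the preimage of a ray has codimension at least $n-1$.
\end{proof}

Let $\cG^+$ be the group generated by permutations and sign changes of neurons and by the maps
\begin{gather*}
x_i\mapsto Rx_i+v,\qquad W^{(1)}\mapsto W^{(1)}R^{-1},\qquad b^{(1)}\mapsto b^{(1)}-\alpha_1W^{(1)}R^{-1}v,\\
y_i\mapsto cy_i+\beta,\qquad a\mapsto ca,\qquad b\mapsto cb+\beta,
\end{gather*}
where $R$ is invertible and $c>0$. It preserves every $\varphi_{ij}$. For $\gamma\in\cG^+$, let $T$ be the linear part of its action on $w$ and put $M_\gamma=(T^TT)^{-1}$. The chain rule gives
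\begin{equation}\label{eq:pull}
\gamma^*Y_{ij}=M_\gamma\nabla\varphi_{ij}\big/\ip{M_\gamma\nabla\varphi_{ij}}{\nabla\varphi_{ij}} .
\end{equation}
The map $T$ preserves the length of first-layer bias directions. So if $M_\gamma$ is scalar, then $T$ is orthogonal. This forces $R\in O(d)$, $v=0$ and $c=1$, that is, $\gamma\in\cG$.

The next three lemmas hold for samples of either size $n-1$ or $n$. Note that $n-1\ge d+1\ge3$. Call a tangent vector $(\delta D,\delta w)$ \emph{invisible} if it annihilates all functions in the signature.

\begin{lemma}\label{lem:linear}
At almost every state, the $Y_{ij}$ are bracket generating, every invisible vector is the value of an infinitesimal generator of $\cG^+$, and this generator is determined by $\delta D$. In particular, the signature is an immersion in $w$.
\end{lemma}
\begin{proof}
Let $w(t)$ be the integral curve of $Y_{12}$ through $w$. It depends only on $w$ and the first two examples. Up to a common nonzero factor, row $j$ of $\dot W^{(1)}(0)$ is
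\[
r_2\,\partial_{b_j^{(1)}}f(x_1,w)\,x_1^T-r_1\,\partial_{b_j^{(1)}}f(x_2,w)\,x_2^T .
\]
The functions $w\mapsto\partial_{b^{(1)}_j}f(x_1,w)$ are linearly independent, as one sees by setting the outgoing weights of all but one first-layer neuron to zero. Their values are therefore $\Q$-independent for almost every $w$. Since $x_1,x_2$ are almost always linearly independent, the curve almost always satisfies the hypotheses of Lemma~\ref{lem:key}.

Transport an invisible vector along $Y_{12}$. Its data part stays constant. It remains invisible, because the time derivatives of its pairing with a signature function are again such pairings. All $\varphi_{i2}$ thus have zero variation. With $\lambda(t)=\delta r_2(t)/r_2(t)$, this means that for $i\ge3$,
\begin{equation}\label{eq:var}
\ip{\delta w(t)}{\nabla f(x_i,w(t))}+\partial_xf(x_i,w(t))\,\delta x_i-\delta y_i=\lambda(t)\,r_i(t).
\end{equation}
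Every term here is a pairing with $\nabla f(x_i,w(t))$. The second term comes from the first-layer bias direction $\alpha_1W^{(1)}(t)\delta x_i$, and the third from the output bias. The residual $r_i$ comes from the output-layer direction $(a,b-y_i)$. The entries of all resulting directions lie in one finite-dimensional space $\mathcal F$, which depends only on $w$ and the first two examples. For almost every $x_i$, Lemma~\ref{lem:key} gives, at $t=0$,
\begin{equation}\label{eq:star}
\begin{gathered}
\delta W^{(l)}=0,\quad\delta b^{(l)}=0\quad(2\le l\le L),\qquad\delta a=\lambda a,\qquad\delta b-\delta y_i=\lambda(b-y_i),\\
\alpha_1\big(\delta W^{(1)}x_i+W^{(1)}\delta x_i\big)+\delta b^{(1)}=0 .
\end{gathered}
\end{equation}
Using other pairs in place of $(1,2)$, we obtain \eqref{eq:star} for every $i$, with the same $\lambda=\delta r_i/r_i$.

Almost always $W^{(1)}$ has rank $d$, the inputs span $\R^d$ affinely, and the labels are distinct. Then \eqref{eq:star} gives $\delta x_i=Bx_i+v$ for some $B$ and $v$, and hence $\delta W^{(1)}=-W^{(1)}B$ and $\delta b^{(1)}=-\alpha_1W^{(1)}v$. It also gives $\delta y_i=\lambda y_i+\beta$ and $\delta b=\lambda b+\beta$ for some $\beta$. This is a generator of $\cG^+$, and $(B,v,\lambda,\beta)$ is determined by $\delta D$.

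Finally, suppose $q(0)$ annihilates the Lie algebra of the $Y_{ij}$. Its adjoint transport $q(t)$ along $Y_{12}$ is orthogonal to all $\nabla\varphi_{ij}$. It therefore satisfies \eqref{eq:var} in place of $\delta w(t)$, with $\delta D=0$. The same argument gives \eqref{eq:star}, and so $q(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
Let $\mathcal Z\subset\R^p$ be the closed set where the fields $r_j\nabla r_i-r_i\nabla r_j$ are not bracket generating. By adjoint transport it is invariant under their flows. We show that it is thin.

By Lemma~\ref{lem:linear}, some determinant of brackets formed from the first $n-1$ examples is not identically zero. So $\mathcal Z$ is covered by countably many connected analytic hypersurfaces $\Sigma$ that do not depend on $(x_n,y_n)$. On each $\Sigma$ choose a point $w$, with normal $\nu$, such that
\[
(r_1,r_2)\ne0,\qquad\ip\nu{\nabla f(\cdot,w)}\not\equiv0 .
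\]
Almost every point of $\Sigma$ will do. The first condition fails only on a thin set, by Lemma~\ref{lem:thin}. If $\Sigma$ lies in a hyperplane $\{a_j=0\}$, the second condition says that $g_j^{(L)}\not\equiv0$. Otherwise almost every point of $\Sigma$ is free, and Lemma~\ref{lem:free} applies.

If all the fields were tangent to $\Sigma$ at $w$, we would have $J\nu=\lambda r$, with $\lambda$ determined by the first two examples. In particular,
\[
\ip\nu{\nabla f(x_n,w)}=\lambda\,(f(x_n,w)-y_n).
\]
Whether or not $\lambda=0$, this fails for almost every $(x_n,y_n)$. So some field is transversal to $\Sigma$. If $\Sigma\subset\mathcal Z$, its flow would sweep out an open subset of $\mathcal Z$, which is impossible. Hence some bracket determinant is not identically zero on $\Sigma$, and $\Sigma\cap\mathcal Z$ is thin.

It follows that $\Omega_D=\cW_D\setminus\mathcal Z$ is connected and has full measure. The Chow--Rashevskii theorem completes the proof.
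\end{proof}

\begin{lemma}\label{lem:scalar}
Suppose the $Y_{ij}$ are bracket generating on an open set of weights, and every $\nabla\varphi_{ij}$ is an eigenvector of a fixed symmetric matrix $M$ throughout this set. Then $M$ is scalar.
\end{lemma}
\begin{proof}
For distinct $i,j,k$, the gradients of $\log|\varphi_{ij}|$, $\log|\varphi_{jk}|$ and $\log|\varphi_{ki}|$ sum to zero, and any two are independent. So all the eigenvalues involved coincide. By continuity the common eigenvalue is locally constant. The fields and their brackets then lie in one eigenspace, which must be $\R^p$.
\end{proof}

Call a state \emph{good} if it satisfies the conclusions of Lemma~\ref{lem:linear} and all its invisible vectors are tangent to its $\cG$-orbit.

\begin{lemma}\label{lem:countable}
Almost every state is good. The good states with a given signature lie in countably many $\cG$-orbits.
\end{lemma}
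\begin{proof}
For almost every $(D,w)$, Lemma~\ref{lem:linear} applies at $w$ and at almost every other weight vector with the same $D$. Take an invisible vector at such a state, with generator $\zeta$. By Krener's theorem, we can transport it along the fields $Y_{ij}$ to every point of some open set of weights near $w$. It stays invisible and keeps its data part, so it equals $\zeta$ at almost all of these points. By continuity, $\zeta\tau=0$ on this open set for every signature function $\tau$.

Since $Y_{ij}\tau$ is also a signature function, $[\zeta,Y_{ij}]\tau=0$ there. This bracket has no data component, and the signature is an immersion in $w$. Hence $[\zeta,Y_{ij}]=0$. Let $\gamma_t$ be the flow of $\zeta$. Differentiating \eqref{eq:pull} at $t=0$ shows that each $\nabla\varphi_{ij}$ is an eigenvector of $\dot M=\frac d{dt}M_{\gamma_t}|_{t=0}$. By Lemma~\ref{lem:scalar}, $\dot M$ is scalar. Its quadratic form vanishes on first-layer bias directions, so $\dot M=0$. Thus $\gamma_t$ acts by isometries and lies in $\cG$.

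At a good state, finitely many signature functions with independent differentials cut out a submanifold that has the dimension of the orbit and locally contains it. So all nearby states with the same signature belong to that orbit. The second claim follows by taking a countable subcover.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identify}]
The \emph{core} of a state consists of its weights and its first $n-1$ examples. The signature of the core is part of the signature of the state. Fix a good core $\kappa$. By Lemma~\ref{lem:countable}, up to $\cG$ there are only countably many good cores $\kappa'$ with the same signature. Fix one of them. By Fubini's theorem it suffices to prove the following for almost every $(x,y)$: if $(\kappa,x,y)$ and $(\kappa',x',y')$ have the same signature, they lie in one $\cG$-orbit.

\emph{Step 1: a functional equation.} Flow for equal times along corresponding fields of $\kappa$ and $\kappa'$. By analyticity, equality of signatures is preserved. Take a Krener composition that is regular at a small time vector $t^*$, and follow it by the inverse of $\Psi_{t^*}$. This parametrizes a connected neighborhood of the weights of $\kappa$. The same composition for $\kappa'$ defines an analytic map $\Phi$ on this neighborhood. It preserves core signatures and sends the weights of $\kappa$ to those of $\kappa'$. Since the signature is an immersion, $\Phi$ is a local diffeomorphism and carries each $Y_{ij}$ to its primed counterpart.

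Put $c(w)=r_1'(\Phi(w))/r_1(w)>0$. Both $\Phi$ and $c$ depend only on the cores. If the two extended states have equal signatures, equality of $\varphi_{n1}$ and its derivatives propagates along the core flows as well. Hence
\begin{equation}\label{eq:fe}
f(x',\Phi(w))-y'=c(w)\,\big(f(x,w)-y\big)\qquad\text{for all $w$ in the neighborhood.}
\end{equation}
The solutions $(x,y,x',y')$ form an analytic set, and so a countable union of analytic manifolds. If their projection to $(x,y)$ is null, we are done. Otherwise Sard's theorem gives analytic functions $x'=\xi(x,y)$ and $y'=\upsilon(x,y)$ that solve \eqref{eq:fe} on an open box.

\emph{Step 2: $\xi$ is rational and $c$ is constant.} Fix a free $w$. For $q\in\ker dc(w)$, differentiating \eqref{eq:fe} gives
\[
\ip{\nabla f(\xi,\Phi(w))}{d\Phi\,q}=c(w)\ip{\nabla f(x,w)}q\in\mathbb F_w .
\]
The space $d\Phi(\ker dc)$ has codimension at most one, and $m>d+1$. So there is a nonzero $u\in\R^m$ such that this space contains the $d+1$ directions $\delta b^{(1)}=u$ and $\delta W^{(1)}=ue_k^T/\alpha_1$, $k\le d$. By \eqref{eq:first}, the left sides for these directions have the form $\chi$ and $\xi_k\chi$. Moreover $\chi\not\equiv0$, by Lemma~\ref{lem:free} applied to the right side. Thus $\xi_k$ does not depend on $y$ and belongs to $\mathbb F_w$.

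For two jointly free points, the fields $\mathbb F_w$ intersect in $\C(x)$. Hence $\xi$ is rational, and we shrink the box to avoid its denominators. Differentiating \eqref{eq:fe} in $y$ now gives $c(w)=\partial_y\upsilon$, so $c$ is constant.

\emph{Step 3: $\Phi$ comes from $\cG^+$.} The function
\[
e(x)=f(\xi(x),\Phi(w))-c\,f(x,w)
\]
does not depend on $w$. Using one fixed $w$, write it as a constant plus a finite combination of functions $\tanh k$ with $k\in\cH$. Almost every $w$ is free and has no preactivation in layer $L$ equal to any of these $\pm k$. For such $w$, Lemma~\ref{lem:ax}(2) forces each of the $m$ neurons in layer $L$ of $f(x,w)$ to agree up to sign with one in layer $L$ of $f(\xi(x),\Phi(w))$. This matching is a bijection. So $e$ is constant, and the matched output weights differ by the factor $c$.

The matched preactivations agree up to sign. Since $W^{(L)}$ has no zero column, the same lemma matches the neurons of layer $L-1$ together with their outgoing weights. Continuing downward, after permutations and sign changes we arrive at
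\[
\alpha_1W^{(1)}x+b^{(1)}=\alpha_1W'^{(1)}\xi(x)+b'^{(1)} .
\]
As $W^{(1)}$ almost always has rank $d$, the map $\xi$ is affine and invertible. There are finitely many permutations and sign changes. So $\Phi$ agrees with a single $\gamma\in\cG^+$ on a set of positive measure, and hence identically.

\emph{Step 4: conclusion.} A difference $f(x',\cdot)-f(x'',\cdot)$ is constant on an open set of weights only if $x'=x''$. So in every solution of \eqref{eq:fe}, $(x',y')$ is the image of $(x,y)$ under $\gamma$. Corresponding examples of the two cores solve \eqref{eq:fe}, and so do the last examples. Thus $\gamma$ maps one state to the other. Finally $\gamma^*Y_{ij}=Y_{ij}$ for the core fields, by Step 1. By \eqref{eq:pull} and Lemma~\ref{lem:scalar}, $M_\gamma$ is scalar, so $\gamma\in\cG$.
\end{proof}

\section{Construction of the Landscape}\label{app:land}

We call the gradient flow of $\psi\circ F$ the \emph{$\psi$-flow}. A bowl satisfies $|\nabla V(z)|\ge V(z)/|z-c|\ge\sqrt{V(z)}$. Hence, on a region where $G\succeq\mu I$, the $V$-flow satisfies
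\begin{equation}\label{eq:length}
\frac d{dt}\sqrt{V}\le-\frac{\sqrt\mu}2\,|\dot w| .
\end{equation}
A trajectory that stays in a compact subset of $\cW$ therefore has length $O(\sqrt{V})$, with $V$ evaluated at its start, and converges to a point over $c$. The same estimate shows that the limit depends continuously on the starting point.

Conditionally on $D$, the law of $w_0$ is absolutely continuous. This has two consequences for any fixed $\psi$.
\begin{itemize}
\item[(N1)] Almost surely, $F$ does not meet a given segment in finite time. Indeed, the preimage of the segment in $\cW_D$ has codimension at least $n-2\ge2$, so its backward trajectories fill a null set.
\item[(N2)] Almost surely, $F$ starts off a given smooth hypersurface and meets it only transversally. Indeed, flow backward from the preimage of the hypersurface. The starting points that lead to a tangency are the critical values of this map, and Sard's theorem applies.
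\end{itemize}

\begin{lemma}[Digging]\label{lem:dig}
Let $V$ be a bowl and $O=\{V<v_0\}$, with $v_0>0$. For every $\psi\in C_c^\infty$ there are functions $\psi_j\in C_c^\infty$, equal to $\psi$ outside $O$ and to $V$ plus a constant on $\{V\le v_0-1/j\}$, with the following property. Almost surely, if the $\psi$-trajectory meets $\overline O$, then for large $j$ the $\psi_j$-trajectory agrees with it until the first contact, next travels a length $O(1/j)$ within $\overline O$, and then follows the $V$-flow.
\end{lemma}
\begin{proof}
Choose $C$ with $V-C\le\psi$ on $O$. Let $\chi_j$ be smooth and nonincreasing, equal to $1$ below $v_0-1/j$ and to $0$ above $v_0$. Put $\psi_j=(1-\chi_j(V))\psi+\chi_j(V)(V-C)$. Then
\[
\nabla\psi_j=(1-\chi_j)\nabla\psi+\big(\chi_j+|\chi_j'|(\psi-V+C)\big)\nabla V .
\]
The coefficients are nonnegative and their sum is at least one. There is nothing to prove for a trajectory that starts in $O$. Otherwise the first contact is transversal, by (N2). Near the contact, both the $\psi$-flow and the $V$-flow then decrease $V$ at a positive rate. The combination above therefore decreases $V$ at a rate proportional to its speed, uniformly in $j$. It crosses the transition layer within length $O(1/j)$, and the inner sublevel set is invariant under the $V$-flow.
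\end{proof}

Attainability is preserved under limits in probability, including limits in which the events exhaust a given event. It is preserved when $\Theta$ is replaced by a continuous function of $\Theta$. By Lusin's theorem, the same holds for Borel functions.

\begin{proof}[Proof of Proposition~\ref{prop:ops}]
\emph{Capture.} By Vitali's covering theorem, finitely many disjoint closed balls of arbitrarily small radius contain $F(\sigma_0)$ with probability arbitrarily close to one. Let $\psi$ be the squared distance to the center on each ball. By \eqref{eq:length}, the displacement tends to zero in probability with the radii.

\emph{Move.} Start from a landscape that approximates $(Z,(\Theta,v))$. It assigns a vector $v_z$ to each sink $z$. By continuity of flows, it suffices to move the outcomes over $z$ by approximately $e^{Hv_z}$, while leaving the other outcomes unchanged with high probability. We treat the sinks one at a time.

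Perturb $v_z$ slightly so that it is nonzero and the segment $I$ from $z$ to $c=z+v_z$ contains no other sink. Use orthonormal coordinates $(u_1,u_\perp)$ centered at $c$, in which $z=(-|v_z|,0)$. For large $N$ put
\[
V_N=k_N(u_1)+N|u_\perp|^2,\qquad O_N=\{V_N<|v_z|^2+1/N\}.
\]
Here $k_N(u_1)\ge u_1^2$ is smooth and convex, equals $u_1^2$ for $u_1\le0$, and exceeds $|v_z|^2+1$ at $1/N$. Then $V_N$ is a bowl, $O_N$ contains $z$, and $\overline O_N$ shrinks to $I$.

By (N1), a trajectory that converges to another sink almost surely avoids $\overline O_N$ for large $N$. For a trajectory with outcome $\bar\sigma$ over $z$, the time of first contact tends to infinity, so the state at contact tends to $\bar\sigma$.

Suppose $e^{Hv_z}\bar\sigma$ exists. Take a compact neighborhood in $\cW_D$ of the arc $\{e^{tHv_z}\bar\sigma:0\le t\le1\}$. Run the $V_N$-flow from the contact point, and stop it if it leaves this neighborhood. By \eqref{eq:length}, the lengths of these curves are bounded uniformly in $N$. After parametrization by arc length, every subsequence has a uniformly convergent subsequence. The limit is a Lipschitz curve that starts at $\bar\sigma$ and projects into $I$. Its velocity lies in the range of $H$, since this linear constraint passes to weak limits. The velocity is therefore a multiple of $Hv_z$, and the limit curve lies on the arc.

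Consequently, for large $N$ the flow is never stopped, and its limit tends to $e^{Hv_z}\bar\sigma$. Fix $N$ so that the error is small with high probability, and apply Lemma~\ref{lem:dig} with $j$ large. The new sink $c$ replaces $z$ and inherits its value of $\theta$.

\emph{Measure.} The position of the sink already approximates $F(Z)$. For $\widehat G$, take a unit vector $q$ and an open ball $B=B(o,\varrho)$ whose closure lies in the punctured open unit ball. Define the bit
\[
\iota_{q,B}(G)=\mathbf 1\big\{\operatorname{dist}\big(o,\{e^{-tG}q:t\ge0\}\big)<\varrho\big\}.
\]
For fixed $q$ and $o$, we exclude the countably many radii that this distance equals with positive probability when $G=G(Z)$. We first record one such bit.

At a sink $z$, put $c=z-\epsilon_1q$ with $\epsilon_1$ small. By (N1), for $\epsilon_2\ll\epsilon_1$ the trajectories that have an outcome avoid the closed ball $\overline B(c,\epsilon_2)$, except with small probability. Having fixed $\epsilon_2$, dig a valley from $z$ to $c$ as above, with $N$ large. The trajectories in the valley first meet that ball arbitrarily close to $c+\epsilon_2q$.

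Next dig the ball $B(c,\epsilon_2)$ with the bowl $|\cdot-c|^2$. After the transition layer we have $\dot F=-2G(F-c)$, and the weights move by $O(\epsilon_2)$. The rescaled trajectory $(F-c)/\epsilon_2$ is therefore uniformly close to $e^{-2tG(Z)}q$ on $[0,\infty)$, with high probability. Uniformity holds because both curves decay exponentially.

Finally dig $c+\epsilon_2B$ with a round bowl. With high probability, the trajectory now ends over $c+\epsilon_2o$ if the bit is one and over $c$ if it is zero. The total change of the outcome is $O(\epsilon_1)$ in probability. Both new sinks inherit $\theta(z)$ and append the bit. We do this at every sink.

Now take countable dense sets of $q$, of $o$ and of admissible radii. If two positive definite matrices $G,G'$ give the same bits, their curves from each such $q$ coincide as sets. Then $Gq$ and $G'q$ are parallel for all $q$, so $G$ and $G'$ are proportional. Thus $\widehat G$ is a Borel function of the sequence of bits. It is consequently a limit in probability of functions of finitely many bits.
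\end{proof}

\begin{corollary}\label{cor:read}
If $\Theta$ consists of finitely many entries of the signature of $\sigma_0$, then $(\sigma_0,\Theta)$ is attainable.
\end{corollary}
\begin{proof}
Call a smooth function $\tau$ on $\cW$ \emph{readable} if $\tau(Z)$ can be appended to the record of every attainable pair $(Z,\Theta)$. The entries of $F$ and $\widehat G$ are readable. If $\tau$ is readable, move by $te_k$, read $\tau$, move by $-te_k$ and read $\tau$ again. This records $(\tau(e^{tH_k}Z)-\tau(Z))/t$ on the event where the flow exists. Letting $t\to0$ shows that $H_k\tau$ is readable.

Each $\varphi_{ij}$ has the form $\phi(F)$, and
\[
Y_{ij}=H\widehat G\nabla\phi\big/\ip{\widehat G\nabla\phi}{\nabla\phi}.
\]
So every entry of the signature is a Borel function of finitely many iterated $H$-derivatives of $F$ and $\widehat G$.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

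\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $\cV$ be the set of states $(D,w)\in\cW$ with the following property. For some rational $\mu>0$, the closed ball of radius $4|r(w)|/\sqrt\mu$ around $w$ lies in $\cU_D$, and $K\succ\mu I$ on this ball. The set $\cV$ is $\cG$-invariant and its slices are open. On $E$ they are almost surely nonempty, since they contain the points of $\cW_D$ close to a regular interpolant in $\cU_D$.

\emph{Step 1: a landscape with outcomes in $\cV$.} Enumerate the finite sequences of rational vectors $v_1,\dots,v_k\in\Q^{n-1}$. Let $j(\sigma)$ be the index of the first sequence for which $e^{Hv_k}\cdots e^{Hv_1}\sigma$ exists and belongs to $\cV$. By Proposition~\ref{prop:reach} and continuity, $j(\sigma_0)$ is almost surely finite on $E$. The function $j$ is $\cG$-invariant.

By Lusin's theorem there is a compact subset of $E$, of probability at least $\Pr(E)-\delta/4$, on which $j$ is continuous and Proposition~\ref{prop:identify} applies. On this set $j$ takes finitely many values, and states with different values have different signatures. By compactness, finitely many entries of the signature already determine $j$ there.

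Record these entries by Corollary~\ref{cor:read}. Then perform the moves prescribed by $j$, padding the finitely many sequences with zeros. We obtain an attainable pair with $Z\in\cV$. Since the slices of $\cV$ are open, some landscape $\psi$ has its outcome in $\cV$ with probability at least $\Pr(E)-\delta/2$.

\emph{Step 2: gradient flow.} Regard $\psi$ as a smooth function on the sphere, with spherical gradient $v$, and put $s=e^{2\Lambda\psi}$. The velocity of the gradient flow of $\ell_s$ is a positive multiple of
\[
-|r|^{-1}J^T(v+\omega/\Lambda).
\]
The velocity of the $\psi$-flow is $-|r|^{-1}J^Tv$. Fix an initial state with outcome $(D,\bar w)\in\cV$. Let $\mu$ and the ball $B$ be as in the definition of $\cV$, and let $V$ be the bowl at the sink. By continuous dependence on finite time intervals, the $\ell_s$-trajectory passes arbitrarily close to $\bar w$ when $\Lambda$ is large.

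On $B$, the matrix $J$ is bounded and $K\succ\mu I$. Near the sink, $|v|\ge c\sqrt V$ for a constant $c>0$. So where $V\ge1/\Lambda$, the term $\omega/\Lambda$ is negligible against $v$, and
\[
\frac d{dt}\sqrt V\le-c'|\dot w|
\]
with $c'>0$ independent of $\Lambda$. The trajectory therefore reaches $\{V\le1/\Lambda\}$ at a point that tends to $\bar w$ as $\Lambda\to\infty$. It cannot leave this set while it is in $B$.

On this set $\sqrt{\ell_s}$ is a constant multiple of $Q=|r|e^{\Lambda V}$. The radial derivative of $Q$ is at least one, so $\dot Q\le-\sqrt\mu\,|\dot w|$. Also $Q\le e|r|$ at the entry point. For large $\Lambda$, the remaining length is thus less than $3|r(\bar w)|/\sqrt\mu$. The trajectory stays in $B$ and converges to a critical point. Since $K\succ0$ on $B$, the limit is a regular interpolant, and it lies in $\cU_D$. Choose one $\Lambda$ for which this holds with probability at least $\Pr(E)-3\delta/4$.

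\emph{Step 3: gradient descent.} Fix this loss, and let $w_\infty$ be such a limit. Near $w_\infty$, the function $\mathcal L=\ell_s\circ r$ has a Lipschitz gradient and satisfies $|\nabla\mathcal L|\ge c\sqrt{\mathcal L}$, as in \eqref{eq:short}. For small $\eta$, a step decreases $\mathcal L$ by at least $\frac\eta2|\nabla\mathcal L|^2$. It therefore decreases $\sqrt{\mathcal L}$ by at least $c/4$ times the length of the step. Hence iterates that come close enough to $w_\infty$ converge to a regular interpolant in $\cU_D$. They do come that close for all small $\eta$, by convergence of Euler's method on finite intervals. A deterministic threshold for $\eta$ works outside a further event of probability $\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
For part 1, take $\cU=\{(D,w):\sup_\B|f(\cdot,w)-A_D|<\epsilon\}$. This set is Borel and $\cG$-invariant, and its slices are open. We claim that for each $D$, the slice $\cU_D$ contains a regular interpolant for all large $m$. Then $\Pr(E)\to1$ as $m\to\infty$, and Theorem~\ref{thm:weights} gives the result.

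Shallow tanh networks are dense in $C(\B)$ \citep{leshno}. So are networks of depth $L$, because $\tanh(tz)/t\to z$ locally uniformly as $t\to0$. Choose networks $f_1,\dots,f_n$ for which the matrix $[f_j(x_i)]$ is invertible. Then choose a network $f_0$ very close to $A_D$. The coefficients $c_j$ that make $f_0+\sum_jc_jf_j$ interpolate are correspondingly small. Place these networks side by side and add unused neurons. The result is an interpolant in $\cU_D$. It is regular, because varying the $c_j$ moves $r$ in all directions.

For part 2, let $\hat f_k(\sigma_0)$ be trained predictors with $\sup_\B|\hat f_k-A_D|\to0$ in probability. Let $\gamma\in\cG$ correspond to $(R,\beta)$. The law of $\gamma\sigma_0$ has a density with respect to the law of $\sigma_0$. This density depends only on $D$ and the output bias, and it is the same for every width. Hence $\sup_\B|\hat f_k(\gamma\sigma_0)-A_{\gamma D}|\to0$ in probability as well. Training commutes with $\gamma$, so
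\[
\hat f_k(\gamma\sigma_0)(Rx)=\hat f_k(\sigma_0)(x)+\beta .
\]
Passing to the limit gives \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L2}]
Let $\Delta_D$ be the smallest distance between two inputs. For $0<t<1$ define
\[
A^t_D(x)=A_D(x)+\sum_{i=1}^n\big(y_i-A_D(x_i)\big)\Big(1-\frac{|x-x_i|}{t\Delta_D}\Big)_+ .
\]
This rule is equivariant and interpolates. Since $\pi$ has no atoms, $A^t_D\to A_D$ in $L^2(\pi)$ for every $D$ as $t\to0$. Choose $t$ so that the distance is below $\epsilon/2$ with probability at least $1-\delta/2$, and apply Theorem~\ref{thm:rules} to $A^t$ with tolerances $\epsilon/2$ and $\delta/2$.
\end{proof}

\end{document}
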